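# MINIMA OF VAPNIK BOUNDS AS AVERAGES OF TRUE RISKS OVER SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

Structural risk minimization (SRM) returns the function with the smallest Vapnik bound. We show that this bound also determines the true risk of SRM, on average over sample sizes. Consider bounded losses, an infinite structure in which no set attains the optimal risk, and penalties $p_k/\sqrt I$ for a sample of size $I$. Let $p_k^2$ be at least of the order of $k$ and of the capacity, and let the penalty exceed the expected uniform deviation by a factor $L>1$. Then the expected excess risk of SRM, averaged over sizes $m\le I$ with weights $\sqrt m-\sqrt{m-1}$, is asymptotically equal to the expected excess of the minimized bound over the optimal risk. Suppose further that the latter varies regularly like $I^{-\alpha}$, with $0<\alpha<1/2$. Then the excess risk of SRM is almost surely asymptotic to $1-2\alpha$ times the excess of its bound, and the probability that SRM indicates the minimum of true risks is at most $L^{-2\alpha}$ in limiting logarithmic average. A finite-sample identity, with a distribution-free error, is proved for finite structures.

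**Keywords:** complexity selection, structural risk minimization, generalization bounds, learning curves, oracle inequalities, cross-validation.

## 1. Introduction and notation

The complexity of a model is commonly chosen in one of two ways. Cross-validation tests each candidate on held-out data. SRM adds a capacity penalty to each empirical risk and picks the smallest of the resulting bounds (Vapnik, 1998).

Klęsk (2010) asked how probable it is that these two minima agree with each other and with the minimum of the unknown true risks. His comparison of bounds with cross-validation (Scenario II) has an error of the order of the penalty itself. His comparison of bounds with true risks (Scenario III) was left without a result, because the empirical risk is biased and a bound limits the true risk from one side only.

We supply the other side. Let $V(I)$ be the minimized bound, $\widehat\omega_m$ the function chosen by SRM from $m$ points, and $R^*$ the infimum of the true risk $R$ over the structure. Our main result, Theorem 2, is

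$$\frac1{\sqrt I}\sum_{m=1}^I\big(\sqrt m-\sqrt{m-1}\big)\,\mathbb E\big[R(\widehat\omega_m)-R^*\big]\ \sim\ \mathbb E\big[V(I)-R^*\big].\tag{1}$$

It holds for bounded losses, for penalties $p_k/\sqrt m$ that are admissible in the sense of Section 2.2, and for every distribution under which no set of the structure attains $R^*$. Admissibility puts no upper limit on $p_k$. However pessimistic the bound is, the learner that minimizes it loses, on average, all that the bound allows.

When the right-hand side of (1) follows a power law with exponent $\alpha\in(0,1/2)$, we also obtain the learning curve of SRM with its exact constant (Theorem 3), and a sharp lower bound on its average loss against the minimum of true risks (Theorem 4). If in addition the optimum is identifiable, the minima of true risks and of cross-validation lie at penalties of a higher order than the one SRM selects (Theorem 5).

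Earlier general results on SRM are oracle inequalities, which bound its risk from above (Lugosi and Zeger, 1996; Barron *et al.*, 1999; Koltchinskii, 2001; Bartlett *et al.*, 2002). Kearns *et al.* (1997) exhibited particular problems on which penalty rules fail. The closest converse known to us is that of Autin *et al.* (2010), who characterized the signals on which penalized projection estimators achieve a given rate in Gaussian white noise. For log-loss, the marginal likelihood is an accumulated cross-validation score (Fong and Holmes, 2020), and (1) may be viewed as a counterpart of that fact.

Two ideas in the proofs come from elsewhere. Zadik (2026) and Pathak and Zhivotovskiy (2026) expressed the Gaussian width as an integral of the error of least squares in a Gaussian model. Like Zadik, we differentiate an optimal value with respect to the strength of the signal. Our normal approximation uses Lindeberg's method with a smoothed minimum, as in Chatterjee (2005) and Chernozhukov *et al.* (2016). The contribution here is the resulting theory for penalized selection from i.i.d. data, with a capacity that grows with the sample.

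### 1.1. Notation related to risks.

The points $\mathbf z_1,\mathbf z_2,\dots$ are i.i.d. with law $P$, and the sample of size $m$ consists of the first $m$ of them. A *structure* is a finite or infinite sequence of sets of error functions

$$S_k=\{Q(\cdot,\omega)\}_{\omega\in\Omega_k},\qquad \Omega_1\subset\Omega_2\subset\cdots,\qquad 0\le Q\le1.$$

The true and empirical risks are $R(\omega)=\mathbb EQ(\mathbf z,\omega)$ and $R_{\mathrm{emp},m}(\omega)=m^{-1}\sum_{i\le m}Q(\mathbf z_i,\omega)$. We put

$$\mathcal E(\omega)=R(\omega)-R^*,\qquad a_k=\inf_{\Omega_k}\mathcal E,\qquad G_m(\omega)=\sqrt m\,\big(R_{\mathrm{emp},m}(\omega)-R(\omega)\big).$$

We say that $S_k$ *attains* $R^*$ if $a_k=0$.

### 1.2. Notation related to the three minima.

Let $\omega_{k,m}$ minimize $R_{\mathrm{emp},m}$ over $\Omega_k$. Given deterministic numbers $p_k(m)\ge0$, the Vapnik bounds are

$$V_k(m)=R_{\mathrm{emp},m}(\omega_{k,m})+\frac{p_k(m)}{\sqrt m}.$$

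We call the penalties *constant* if $p_k(m)=p_k$ does not depend on $m$.

For a fixed $n\ge2$, the cross-validation result $C_k$ is the mean testing error over $n$ splits of a sample of size $I$. Each split has $I'=\lfloor(n-1)I/n\rfloor$ training points and is chosen independently of the data.

The minimizers over $k$ of $V_k$, $C_k$ and $R(\omega_{k,m})$ are denoted by $k_V$, $k_C$ and $k_R$. In a finite structure all positions are searched. In an infinite one, the positions searched are those not exceeding the sample size. Thus $V(m)=V_{k_V}(m)$ and $\widehat\omega_m=\omega_{k_V,m}$.

### 1.3. Other notation details.

We write

$$w_m=\sqrt m-\sqrt{m-1},\qquad r_m=\mathbb E\,\mathcal E(\widehat\omega_m),\qquad v_m=\mathbb EV(m)-R^*,\qquad u_m=\sqrt m\,v_m.$$

The sign $\sim$ means that a ratio tends to 1. The letter $c$ denotes positive constants that may change between lines. They are universal in Sections 2 and 3 and in Appendix A, and may depend on the problem elsewhere.

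We assume that the sets $S_k$ are pointwise separable and that the minimizers exist and are measurable. Ties may be broken arbitrarily.

## 2. Bounds on generalization

### 2.1. Capacity.

**Definition 1.** A set $S$ has *capacity at most* $h$, where $h\ge1$, if for every probability measure $\mu$ and every $0<\epsilon\le1$ it can be covered by at most $e^{h/\epsilon}$ balls of radius $\epsilon$ in $L_2(\mu)$ with centres in $S$.

A set of $N$ functions has capacity at most $\max(1,\ln N)$. A set of Vapnik–Chervonenkis dimension or pseudo-dimension $d\ge1$ has capacity at most $cd$ (Haussler, 1995).

We use two known inequalities. The first is Theorem 2.1 of van der Vaart and Wellner (2011). For a class of functions bounded by 1, with $L_2(P)$ norms at most $\epsilon\le1$, the expected supremum of the absolute empirical process is at most

$$c\Big(\mathcal J+\frac{\mathcal J^2}{\epsilon^2\sqrt m}\Big),\qquad \mathcal J=\sup_\mu\int_0^\epsilon\sqrt{1+\ln N(t,L_2(\mu))}\,\mathrm dt,$$

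where $N(t,\cdot)$ is the covering number. Differences of functions from a set of capacity at most $h$ have $\ln N(t,\cdot)\le4h/t$. Therefore

$$\mathbb E\sup_{\|Q(\cdot,\omega)-Q(\cdot,\omega')\|_{L_2(P)}\le\epsilon}|G_m(\omega)-G_m(\omega')|\le c\Big(\sqrt{h\epsilon}+\frac h{\epsilon\sqrt m}\Big).\tag{2}$$

Taking $\epsilon=1$, and using $|G_m|\le\sqrt m$ when $m<h$, we get

$$\mathbb E\sup|G_m|\le c\sqrt h.\tag{3}$$

The second is the inequality of McDiarmid (1989). If changing one point of the sample changes $Z$ by at most $m^{-1/2}$, then

$$P(|Z-\mathbb EZ|\ge x)\le2e^{-2x^2}.\tag{4}$$

This applies to every supremum or infimum of $\pm G_m(\omega)$ plus a deterministic offset.

### 2.2. Admissible penalties.

Let $D_k(m)=\sup_{\Omega_k}(-G_m)$. Then $D_k(m)/\sqrt m$ is the uniform deviation that the penalty is meant to cover.

**Definition 2.** In an infinite structure, let $S_k$ have capacity at most $h_k$, where $h_k\ge k$. The penalties are *admissible with margin* $L>1$ if, for some $A$:

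- **(A1)** $\mathbb ED_k(m)\le p_k(m)/L$ for all $k\le m$;
- **(A2)** $\min(h_k,m)\le A\,p_k(m)^2$ for all $k\le m$;
- **(A3)** for each $T>1$, the ratio $p_k(m')/p_k(m)$ tends to 1 as $h_k/m\to0$, uniformly in $k$, $m$ and $m'\in[m/T,Tm]$.

Condition (A3) is automatic for constant penalties.

For finite sets with $\ln N_k\ge k$, and for $0<\eta<1$, the penalties

$$p_k=L\sqrt{(\ln N_k-\ln\eta)/2}$$

are admissible, since Hoeffding's lemma gives $\mathbb ED_k(m)\le\sqrt{(\ln N_k)/2}$.

For Vapnik–Chervonenkis dimensions $d_k\ge k$, inequality (3) shows that both

$$p_k=\lambda\sqrt{d_k}\qquad\text{and}\qquad p_k(m)=\lambda\sqrt{d_k\big(1+\ln^+(m/d_k)\big)-\ln\eta}\tag{5}$$

are admissible for every $P$, once $\lambda$ exceeds a universal constant.

## 3. Scenario A: Vapnik bounds and true risks in a finite structure

Let SRM be run on $S_1\subset\cdots\subset S_K$ at two sample sizes, $J$ and $I$. We ask:

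*What do the two minimized bounds reveal about the true risks at the sizes between them?*

**Theorem 1.** *Let $S_K$ have capacity at most $h$, and let the penalties be constant with $0\le p_k\le\sqrt h$. For every $P$ and all integers $I\ge J\ge h$,*

$$\Big|\sum_{m=J+1}^Iw_m\,\mathbb ER(\widehat\omega_m)-\Big(\sqrt I\,\mathbb EV(I)-\sqrt J\,\mathbb EV(J)\Big)\Big|\le c\sqrt h\,\Big(\frac hJ\Big)^{1/28}.\tag{6}$$

The error does not depend on $I$ or $K$. No margin is required, so the theorem covers the bound for finite sets with the constant used by Klęsk (2010).

With $I=4J$, the weighted mean of the expected true risks over $J<m\le4J$ equals $2\mathbb EV(4J)-\mathbb EV(J)$ up to $c(h/J)^{15/28}$. This error is of smaller order than $\sqrt{h/J}$. The theorem also applies to each set $S_k$ alone. It then relates $V_k$ to an average of expected cross-validation results, because $\mathbb ER(\omega_{k,m})$ is the expected testing error after training on $m$ points.

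The proof rests on the random concave function

$$F_m(s)=\min_k\inf_{\omega\in\Omega_k}\big\{s\,\mathcal E(\omega)+p_k(m)+G_m(\omega)\big\},\qquad s\ge0.\tag{7}$$

At $s=\sqrt m$ its value is $\sqrt m\,(V(m)-R^*)$, and the minimum is attained by $(k_V,\widehat\omega_m)$. Inserting this pair at any other $s$ gives

$$F_m(s)\le F_m(\sqrt m)+(s-\sqrt m)\,\mathcal E(\widehat\omega_m).\tag{8}$$

So the excess risk of SRM is a slope of $F_m$. The first lemma shows that $\mathbb EF_m$ depends little on $m$, and the second adds up approximate slopes. They are proved in Appendices A and B.

**Lemma 1.** *Let a set indexed by $\Omega$ have capacity at most $h$, and let $h\le m\le m'$. For every deterministic $b:\Omega\to\mathbb R$ bounded from below,*

$$\Big|\mathbb E\inf_\Omega(b+G_m)-\mathbb E\inf_\Omega(b+G_{m'})\Big|\le c\sqrt h\,(h/m)^{1/14}.$$

**Lemma 2.** *Let $M\le M'\le4M$ be positive integers, $B>0$ and $e\ge0$. Suppose that numbers $x_m\in\mathbb R$ and $y_m\in[0,1]$ satisfy*

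$$\sqrt M\,y_m\le B,\qquad x_{m'}\le x_m+(\sqrt{m'}-\sqrt m)\,y_m+e$$

*for all $m,m'\in[M,M']$. Then, with $e'=e+M^{-1/2}$,*

$$\Big|\sum_{m=M+1}^{M'}w_my_m-(x_{M'}-x_M)\Big|\le2\sqrt{Be'}+2e'.$$

*Proof of Theorem 1.* Take $h\le M\le M'\le4M$ and $m,m'\in[M,M']$. Apply Lemma 1 with

$$b(\omega)=\sqrt{m'}\,\mathcal E(\omega)+\min\{p_k:\omega\in\Omega_k\},$$

and then use (8). With $e=c\sqrt h\,(h/M)^{1/14}$ this gives

$$u_{m'}\le\mathbb EF_m(\sqrt{m'})+e\le u_m+(\sqrt{m'}-\sqrt m)\,r_m+e.$$

Since $\mathbb EG_m(\omega)=0$ and $a_K=0$, we have $u_m\le p_K\le\sqrt h$. Inequality (8) at $s=0$, together with (3), yields

$$\sqrt m\,r_m\le u_m-\mathbb EF_m(0)\le c\sqrt h.$$

By Lemma 2, the sum of $w_mr_m$ over $M<m\le M'$ differs from $u_{M'}-u_M$ by at most $c\sqrt h\,(h/M)^{1/28}$.

Add these estimates for $M=4^jJ$ and $M'=\min(4M,I)$. The differences telescope and the errors form a geometric series. The terms containing $R^*$ cancel because $\sum_{J<m\le I}w_m=\sqrt I-\sqrt J$. ■

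## 4. Scenario B: Vapnik bounds and true risks in an infinite structure

The selected capacity may now grow without limit. Put

$$\phi_m=\min_{k\le m}\big(\sqrt m\,a_k+p_k(m)\big),$$

so that $\phi_m/\sqrt m$ is the usual oracle trade-off between approximation error and penalty. We ask:

1. *Can SRM be substantially better than its own bound?*
2. *Can its true risk at a single sample size be read from the bound?*

**Theorem 2.** *Let the penalties be constant and admissible, and let $a_k>0$ for all $k$. Then*

$$\frac1{\sqrt I}\sum_{m\le I}w_mr_m\sim v_I.\tag{9}$$

*If moreover $\sqrt I\,v_I/\ln^3I\to\infty$, then almost surely*

$$\frac1{\sqrt I}\sum_{m\le I}w_m\,\mathcal E(\widehat\omega_m)\sim V(I)-R^*.\tag{10}$$

We say that the bound *has exponent* $\alpha$ if, for large $I$, $v_I=I^{-\alpha}\ell(I)$ with a positive slowly varying function $\ell$.

**Theorem 3.** *Let the penalties be admissible, not necessarily constant, and let the bound have exponent $\alpha\in[0,1/2)$. Then $r_I\sim(1-2\alpha)v_I$. Almost surely, $V(I)-R^*\sim v_I$ and*

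$$\frac{R(\widehat\omega_I)-R^*}{V(I)-R^*}\longrightarrow1-2\alpha.\tag{11}$$

Two lemmas reduce the infinite structure to a finite part of it. Both assume admissible penalties. Fix $0<\kappa<1-1/L$ and let

$$Y_m=\max_{k\le m}\big(D_k(m)-(1-\kappa)p_k(m)\big)_+.$$

By this definition,

$$p_k(m)+G_m(\omega)\ge\kappa\,p_k(m)-Y_m\qquad(\omega\in\Omega_k,\ k\le m).\tag{12}$$

In particular,

$$\sqrt m\,\mathcal E(\widehat\omega_m)+\kappa\,p_{k_V}(m)\le F_m(\sqrt m)+Y_m.\tag{13}$$

**Lemma 3.** *For $x\ge0$ we have $P(Y_m>x)\le ce^{-2x^2}$. Moreover,*

$$\kappa\phi_m-c\le u_m\le\phi_m=o(\sqrt m).$$

*If $a_k>0$ for all $k$, then $\phi_m\to\infty$.*

*Proof.* Condition (A2) gives $p_k(m)\ge\sqrt{k/A}$. Put $\delta=1-\kappa-1/L>0$. By (A1) and (4),

$$P(Y_m>x)\le2\sum_{k\ge1}\exp\Big(-2\big(x+\delta\sqrt{k/A}\big)^2\Big)\le ce^{-2x^2}.$$

Thus $\mathbb EY_m\le c$, and (12) gives the lower bound on $u_m$. The upper bound follows from $\mathbb EG_m(\omega)=0$.

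For fixed $k$, condition (A3) implies $p_k(m)=m^{o(1)}$. As $a_k\to0$, we get $\phi_m=o(\sqrt m)$. Finally, $\phi_m\ge\min(\sqrt m\,a_K,\sqrt{K/A})$ for every $K$, which proves the last claim. ■

**Lemma 4.** *Fix $T>1$. For all large $m$ and all $m'\in[m/T,Tm]$,*

$$u_{m'}\le\mathbb EF_m(\sqrt{m'})+e_m,\qquad e_m=o(\phi_m+\ln m).$$

*For constant penalties one may take $e_m=c(\phi_m+\ln m)^{8/7}m^{-1/14}$.*

*Proof.* Define

$$H=(\sqrt T\phi_m+2\ln m)/\kappa,\qquad \mathcal K=\{k\le m:p_k(m)\le H\}.$$

Let $X$ be the minimum (7) at $s=\sqrt{m'}$, restricted to $k\in\mathcal K$. The position attaining $\phi_m$ belongs to $\mathcal K$, so $\mathbb EX\le\sqrt T\phi_m$. By (12), each omitted position has value at least $\kappa H-Y_m$. Hence

$$0\le X-F_m(\sqrt{m'})\le(X-\mathbb EX-\ln m)_++(Y_m-\ln m)_+.$$

The expectation of the right-hand side is at most $c/m$, by (4) and Lemma 3.

Since $H=o(\sqrt m)$, condition (A2) gives $k\le h_k\le AH^2=o(m)$ for all $k\in\mathcal K$. These positions are therefore also searched at size $m'$.

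We now make two replacements in $X$. Replacing $p_k(m)$ by $p_k(m')$ changes it by $o(H)$ because of (A3), and does not change it for constant penalties. Replacing $G_m$ by $G_{m'}$ then changes its expectation by at most $cH(H^2/m)^{1/14}$, by Lemma 1 applied to $S_{\max\mathcal K}$. The resulting variable is at least $F_{m'}(\sqrt{m'})$, whose expectation is $u_{m'}$. ■

By (4), Lemma 3 and the Borel–Cantelli lemma, almost surely, for each $T$ and all large $m$,

$$Y_m\le2\sqrt{\ln m},\qquad\max_{m'\le Tm}\big|F_m(\sqrt{m'})-\mathbb EF_m(\sqrt{m'})\big|\le2\sqrt{\ln m}.\tag{14}$$

*Proof of Theorem 2.* Put $f_j=\phi_{4^j}$. Then $\phi_m\le2f_j$ for $4^j\le m\le4^{j+1}$. The sequence $\phi_m$ is eventually nondecreasing: for large $m$ the restriction $k\le m$ has no effect, since $k>m$ implies $p_k\ge\sqrt{m/A}>\phi_m$.

For large $j$, apply Lemma 2 to $u_m$ and $r_m$ on the block $[4^j,\min(4^{j+1},I)]$. By (8), (13) and Lemmas 3 and 4, its assumptions hold with

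$$B=c(f_j+j),\qquad e'\le c(f_j+j)^{8/7}2^{-j/7}.$$

As $f_j+j=o(2^j)$, the error in this block is at most $c(f_j+j)^{15/14}2^{-j/14}$. Adding the blocks, we obtain

$$\Big|\sum_{m\le I}w_mr_m-u_I\Big|\le c+c\sum_{4^j\le I}f_j^{15/14}\,2^{-j/14}.\tag{15}$$

Fix $\Lambda>1$ and split the last sum.

- In the terms with $2^j>\Lambda\phi_I$ we use $f_j\le\phi_I$. They contribute at most $c\Lambda^{-1/14}\phi_I$.
- Each remaining term equals $2^j(f_j2^{-j})^{15/14}$. Since $f_j2^{-j}\to0$ and $\phi_I\to\infty$, these contribute $o(\Lambda\phi_I)$.

As $\Lambda$ is arbitrary, (15) is $o(\phi_I)$. By Lemma 3 it is also $o(u_I)$, which proves (9).

For (10), apply Lemma 2 to $F_m(\sqrt m)$ and $\mathcal E(\widehat\omega_m)$. By (14), its assumptions hold for large $j$ with $B$ of the same form and with $e'$ increased by $c\sqrt j$. The total additional error is at most

$$c(\ln I)^{5/4}\sqrt{\phi_I+\ln I}=o(u_I).$$

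Also $F_I(\sqrt I)\sim u_I$ by (14), and (10) follows. ■

*Proof of Theorem 3.* We argue as in the monotone density theorem (Bingham *et al.*, 1987). Put $\beta=1-2\alpha$. Then $u_I=I^{\beta/2+o(1)}$, so the errors in Lemma 4 and in (14) are $o(u_I)$. In particular, $F_I(\sqrt I)\sim u_I$ almost surely.

For a rational $t>0$ let $m'=\lceil t^2I\rceil$, so that $u_{m'}\sim t^\beta u_I$. Combining Lemma 4, (14) and (8), and dividing by $u_I$, we get

$$t^\beta-o(1)\le1+\big(\sqrt{m'/I}-1\big)\frac{\mathcal E(\widehat\omega_I)}{v_I}.$$

The lower limit of $\mathcal E(\widehat\omega_I)/v_I$ is therefore at least $(t^\beta-1)/(t-1)$ for $t>1$. Its upper limit is at most the same expression for $t<1$. Letting $t\to1$ proves (11). The same argument, with expectations taken in (8), gives $r_I/v_I\to\beta$. ■

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$1-\frac1L\le\liminf_{I\to\infty}\frac{\sum_{m\le I}w_mr_m}{\phi_I}\le\limsup_{I\to\infty}\frac{\sum_{m\le I}w_mr_m}{\phi_I}\le1.$$

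*If a second SRM procedure, marked by a tilde, satisfies these assumptions with the same $P$ and $R^*$, then*

$$\frac{\sum_{m\le I}w_m\widetilde r_m}{\sum_{m\le I}w_mr_m}\sim\frac{\widetilde v_I}{v_I}.$$

*Proof.* Combine (9) with Lemma 3 and let $\kappa\to1-1/L$. The second claim is (9) applied twice. ■

We add three comments.

1. Corollary 1 reverses the oracle inequality for each individual distribution. It also shows that minimized bounds rank such procedures correctly by averaged true risk, to first order, even when their structures differ.

2. Averaging cannot be dropped from Theorem 2. If $r_m\ge cv_m$ for all large $m$, then (9) forces $u_I$ to grow at least polynomially. But $a_k=e^{-k}$ and $p_k=\lambda\sqrt k$ give $u_I=O(\sqrt{\ln I})$.

3. The limit (11) persists if SRM uses random penalties which are, almost surely and uniformly in $k\le m$, within $O(\ln m)$ of the $p_k(m)$ in Theorem 3. Indeed, (8) and $\sqrt m\,V(m)$ then change only by $O(\ln m)$.

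The last comment covers the Rademacher penalties $\lambda m^{-1/2}\sup_{\Omega_k}\sum_{i\le m}\sigma_iQ(\mathbf z_i,\omega)$, with independent random signs $\sigma_i$ and $\lambda>2$, provided that their means satisfy (A2). Symmetrization gives (A1) with $L=\lambda/2$. Lemma 1 for the functions $(1-\sigma Q)/2$ gives (A3). McDiarmid's inequality gives the required closeness to the means.

## 5. Probabilities of discrepancy

We return to the questions of Klęsk (2010):

1. *How often does SRM indicate the minimum of true risks, and how much does it lose?*
2. *Do $k_R$ and $k_C$ stay within a fixed distance $\Delta$ of $k_V$?*

Let $\pi_m$ be the probability that $R(\widehat\omega_m)=\min_{k\le m}R(\omega_{k,m})$.

**Theorem 4.** *Let the penalties be constant and admissible with margin $L$, and let the bound have exponent $\alpha\in(0,1/2)$. Then*

$$\limsup_{I\to\infty}\frac{\sum_{m\le I}w_m\,\mathbb E\min_{k\le m}\mathcal E(\omega_{k,m})}{\sum_{m\le I}w_mr_m}\le L^{-2\alpha},\tag{16}$$

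$$\limsup_{I\to\infty}\frac1{\ln I}\sum_{m\le I}\frac{\pi_m}m\le L^{-2\alpha}.\tag{17}$$

*For every such $L$ and $\alpha$ there is a problem with equality in (16).*

The discrepancy is larger under either of the following conditions.

- **(U1)** The optimum is *identifiable*: the $L_2(P)$ diameter of $\{Q(\cdot,\omega):\mathcal E(\omega)\le\rho\}$ tends to 0 as $\rho\to0$.
- **(U2)** The ratio $h_k/p_k(m)^2$ tends to 0 uniformly as $h_k/m\to0$.

If $R^*$ is the Bayes risk, (U1) holds in bounded least-squares regression, and in binary classification when $P(y=1\mid\mathbf x)\ne1/2$ almost surely. Condition (U2) holds for the logarithmic penalty in (5).

**Theorem 5.** *Let the penalties be admissible, let the bound have exponent $\alpha\in(0,1/2)$, and assume (U1) or (U2). Then, almost surely,*

$$\frac{\min_{k\le I}\mathcal E(\omega_{k,I})}{\mathcal E(\widehat\omega_I)}\to0,\qquad\frac{p_{k_R}(I)}{p_{k_V}(I)}\to\infty,\qquad\frac{p_{k_C}(I)}{p_{k_V}(I)}\to\infty.$$

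*If also $1\le p_{k+1}(m)/p_k(m)\le c$ for all $k<m$, then for every $\Delta$*

$$P\big(k_R>k_V+\Delta\ \text{ and }\ k_C>k_V+\Delta\big)\to1.$$

*Proof of Theorem 4.* All $a_k$ are positive, because $u_I\to\infty$ and $u_I\le\sqrt I\,a_k+p_k$ for $I\ge k$.

Fix $\theta\in(1/L,1)$. The penalties $\theta p_k$ are admissible, and we mark their quantities by a tilde. SRM with these penalties also returns one of the functions $\omega_{k,m}$. By Theorem 2, the numerator of (16) is thus at most $(1+o(1))\widetilde u_I$, and the denominator is asymptotic to $u_I$.

Let $m=\lceil I/\theta^2\rceil$ and

$$g(t)=\mathbb E\min_{k\le m}\inf_{\Omega_k}\big\{\sqrt I\,\mathcal E+\theta p_k+tG_m\big\}.$$

This function is concave, and $g(t)\le g(0)$ because $G_m$ is centred. It is therefore nonincreasing for $t\ge0$. By Lemma 4 for the reduced penalties,

$$\widetilde u_I-o(u_I)\le g(1)\le g(\theta)=\theta\,\mathbb EF_m(\sqrt I/\theta)\le\theta u_m\sim\theta^{2\alpha}u_I.$$

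Letting $\theta\to1/L$ proves (16).

By Theorem 3, $\mathcal E(\widehat\omega_m)/r_m\to1$ in probability. Hence

$$\mathbb E\min_{k\le m}\mathcal E(\omega_{k,m})\ge(\pi_m-o(1))\,r_m.$$

Put $\Sigma_I=\sum_{m\le I}w_mr_m$, which tends to infinity, and fix $q>L^{-2\alpha}$. By (16), the partial sums of $(\pi_m-q)w_mr_m$ are eventually negative, so they are bounded from above. Summation by parts against the decreasing sequence $1/\Sigma_m$ gives

$$\sum_{m\le I}(\pi_m-q)\frac{w_mr_m}{\Sigma_m}\le c.$$

Theorems 2 and 3 give $w_mr_m/\Sigma_m\sim(1-2\alpha)/(2m)$, and (17) follows. The example with equality is in Appendix C. ■

**Lemma 5.** *Assume admissibility and either (U1) or (U2). Let $k\le m$ and $H$ vary so that $p_k(m)\le H$, $H\to\infty$ and $H=o(\sqrt m)$. For each fixed $\delta>0$, the variable*

$$W=\sup_{\Omega_k}\big(-G_m-\delta\sqrt m\,\mathcal E\big)$$

*satisfies $\limsup\mathbb EW/H\le0$.*

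*Proof.* By (A2), eventually $h_k\le AH^2=o(m)$. Under (U2) we have $h_k=o(H^2)$, and (3) suffices.

Under (U1), fix $\epsilon\in(0,1)$ and choose $\rho>0$ for which the diameter is at most $\epsilon$. Let $Z$ be the supremum of $|G_m|$ over $\{\omega\in\Omega_k:\mathcal E(\omega)\le\rho\}$, or 0 if this set is empty. Then

$$W\le Z+\big(D_k(m)-\delta\rho\sqrt m\big)_+.$$

The last term has expectation $o(1)$ by (A1) and (4). By (2),

$$\mathbb EZ\le1+cH\sqrt\epsilon+\frac{cH^2}{\epsilon\sqrt m}.$$

Divide by $H$, pass to the limit, and let $\epsilon\to0$. ■

*Proof of Theorem 5.* Fix an integer $t\ge2$ and let $k$ attain $\phi_{t^2I}$. By Lemma 3,

$$a_k\le\big(t^{-2\alpha}/\kappa+o(1)\big)v_I,\qquad p_k(t^2I)=O(u_I).$$

Conditions (A2) and (A3) then give $k\le h_k=o(I)$ and $p_k(m)=O(u_I)$ for $m\in\{I,I'\}$.

The function $\omega_{k,m}$ minimizes $\sqrt m\,\mathcal E+G_m$ over $\Omega_k$. With $\delta=1/2$ in Lemma 5, it follows that

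$$\tfrac12\sqrt m\,\mathcal E(\omega_{k,m})\le\inf_{\Omega_k}(\sqrt m\,\mathcal E+G_m)+W.$$

The right-hand side has expectation at most $\sqrt m\,a_k+o(u_I)$, and (4) applies to both of its terms. By the Borel–Cantelli lemma, almost surely,

$$\mathcal E(\omega_{k,m})\le\big(2t^{-2\alpha}/\kappa+o(1)\big)v_I\tag{18}$$

for the whole sample and for each of the $n$ training sets. As $t$ is arbitrary, Theorem 3 yields the first limit. We also obtain $a_{k_R}=o(v_I)$.

Apply Hoeffding's inequality to the testing sets, with a union bound over positions and folds. Almost surely, every cross-validation result is within $O(\sqrt{\ln I/I})=o(v_I)$ of the mean true risk of its $n$ fitted functions, uniformly over the positions. Together with (18), this gives $a_{k_C}=o(v_I)$.

Next, any positions $l=l(I)\le I$ with $a_l=o(v_I)$ satisfy $p_l(I)/u_I\to\infty$. Otherwise $p_l(I)\le Bu_I$ along a subsequence, for some $B$. Then $h_l=o(I)$ by (A2), and (A3) gives

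$$\big(t^{1-2\alpha}+o(1)\big)u_I=u_{t^2I}\le t\sqrt I\,a_l+p_l(t^2I)\le(B+o(1))\,u_I.$$

This is false for large $t$. On the other hand, $p_{k_V}(I)=O(u_I)$ by (13) and (14). The other two limits follow, and they imply the final claim. ■

Under (U1) or (U2) the exponent is easy to check. Suppose that $\phi_m/\ln m\to\infty$ and take $m'=m$ in the proof of Lemma 4. Then $X\ge(1-\delta)\phi_m-W$, where $W$ belongs to the position $\max\mathcal K$. Lemma 5 gives $u_m\sim\phi_m$, so the random term is negligible against the penalty. Theorems 1–4 do not assume this simplification.

For example, let (U1) hold, with $a_k\sim ck^{-\gamma}$ for some $\gamma>0$ and with admissible $p_k=\lambda\sqrt k$. Then $\alpha=\gamma/(2\gamma+1)$, and the limit in (11) is $1/(2\gamma+1)$.

## 6. Summary

We treated the minimum of Vapnik bounds as a function of the sample size. After rescaling, the true risk of SRM is approximately the slope of this function. For constant admissible penalties, and when no set attains the optimal risk, the excess of the bound is therefore asymptotically equal to an average of true excess risks. Under a power law the relation holds at each large sample size, with the factor $1-2\alpha$. In that case a constant penalty with margin $L$ costs, on average, at least the factor $L^{2\alpha}$ against the minimum of true risks.

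The results do not cover penalties of order $1/I$, or the margin $L=1$ in infinite structures. The exponent $1/28$ in Theorem 1 was not optimized and is too small for numerical use. The bound (16) is sharp, but we do not claim this for the probability bound (17).

## Appendix A. Normal approximation of expected minima

*Proof of Lemma 1.* Let $\epsilon=(h/m)^{1/7}$. Partition $\Omega$ into $N\le e^{h/\epsilon}$ nonempty cells, each within $L_2(P)$ distance $\epsilon$ of a centre $\omega_i$. Let $b_i$ be the infimum of $b$ on the $i$-th cell. For $l\in\{m,m'\}$, inequality (2) gives

$$\Big|\mathbb E\inf_\Omega(b+G_l)-\mathbb E\min_i\big(b_i+G_l(\omega_i)\big)\Big|\le c\sqrt h\,(h/m)^{1/14}.$$

For $\tau>0$ define

$$f(x)=-\tau^{-1}\ln\sum_ie^{-\tau(b_i+x_i)}.$$

This differs from $\min_i(b_i+x_i)$ by at most $(\ln N)/\tau$. Let $\nu(x)$ be the probability vector proportional to $e^{-\tau(b_i+x_i)}$. The third derivative of $t\mapsto f(x+ty)$ is $\tau^2$ times the third central moment of the coordinates of $y$ under $\nu(x+ty)$.

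Put $\bar y=\sum_i\nu_i(x)y_i$. Jensen's inequality gives $\nu_i(x+ty)\le\nu_i(x)e^{-\tau t(y_i-\bar y)}$. For $0\le t\le1$, the third derivative is therefore bounded in absolute value by

$$8\tau^2\sum_i\nu_i(x)\,|y_i-\bar y|^3e^{\tau|y_i-\bar y|}.\tag{19}$$

The vector $(G_l(\omega_i))_i$ is a sum of $l$ independent centred vectors. Replace them one at a time by independent centred normal vectors with the same covariance. In each step, expand $f$ around the sum $x$ of the other vectors. The Taylor terms up to order two have equal expectations.

Given $x$, the variable $\sqrt l\,(y_i-\bar y)$ is bounded by 2 for an original summand $y$. For its replacement, it is centred normal with variance at most 1. If $\tau\le\sqrt l$, the expectation of (19) is thus at most $c\tau^2l^{-3/2}$. All the replacements together cost at most $c\tau^2/\sqrt m$.

The final normal vector has the same law for $l=m$ and $l=m'$. Choose $\tau=(\sqrt m\,h/\epsilon)^{1/3}$, which is at most $\sqrt m$ because $h/m\le\epsilon$. The smoothing and replacement errors are then at most

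$$c(h/\epsilon)^{2/3}m^{-1/6}=c\sqrt h\,(h/m)^{1/14}.\qquad■$$

## Appendix B. Summation of approximate slopes

*Proof of Lemma 2.* On $[\sqrt M,\sqrt{M'}]$ put $x(s)=x_{\lceil s^2\rceil}$ and $y(s)=y_{\lceil s^2\rceil}$. Then $\int y=\sum_{M<m\le M'}w_my_m$. Since $0\le\sqrt{\lceil s^2\rceil}-s\le1/(2\sqrt M)$, we have

$$x(s')\le x(s)+(s'-s)\,y(s)+e'.\tag{20}$$

Take an integer $q\ge1$ and $\xi\in[0,1]$, and put $d=(\sqrt{M'}-\sqrt M)/q$. Then $d\sup y\le B/q$. Consider the points

$$s_0=\sqrt M,\qquad s_i=\sqrt M+(i-1+\xi)d\quad(1\le i\le q),\qquad s_{q+1}=\sqrt{M'}.$$

Apply (20) to consecutive points, once from left to right and once from right to left. Adding the inequalities in each direction gives

$$\Big|x_{M'}-x_M-d\sum_{i=1}^qy(s_i)\Big|\le\frac Bq+(q+1)e'.$$

The mean of $d\sum_iy(s_i)$ over a uniform $\xi$ is $\int y$. It remains to choose $q=\lceil\sqrt{B/e'}\rceil$. ■

## Appendix C. A structure attaining the bound (16)

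Choose $\gamma>0$ with $\alpha=\gamma/(2\gamma+1)$. Let $\mathbf z$ have independent Bernoulli coordinates $z_{j,i}$, $j,i\ge1$, with means $q_j=1/2+j^{-\gamma}/4$. The error functions are these coordinates. The set $S_k$ consists of the *families* $j=1,\dots,k$, where family $j$ contains the $z_{j,i}$ with

$$i\le N_{jk}=\Big\lceil\exp\big(2(\sqrt k-\sqrt j)^2\big)\Big\rceil.$$

Ties are broken towards smaller $j$. Here $R^*=1/2$, $a_k=k^{-\gamma}/4$ and $|S_k|\le e^{2k}$. The penalties $p_k=L\sqrt k$ are therefore admissible with margin $L$.

Let $\mathrm{kl}$ be the binary relative entropy and put $d(y,q)=\sqrt{\mathrm{kl}(y\|q)/2}$. Pinsker's inequality states that $d(y,q)\ge|y-q|$. Since $\partial_q\mathrm{kl}(y\|q)=(q-y)/(q(1-q))$, it also gives, for $q\ne y$,

$$|\partial_qd(y,q)|\le\frac1{4q(1-q)}.\tag{21}$$

By the Chernoff bound and a union bound, the following holds with probability at least $1-2/m$. For all $j\le k\le m$, every empirical risk $y$ in family $j$ of $S_k$ satisfies

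$$\sqrt m\,d(y,q_j)\le\sqrt k-\sqrt j+c\sqrt{\ln m}.\tag{22}$$

**The risk of SRM.** On this event, each term of (7) at $s=\sqrt m$ is at least

$$\sqrt m\,a_j+(L-1)\sqrt k+\sqrt j-c\sqrt{\ln m}\ \ge\ \phi_m-c\sqrt{\ln m}.$$

Since always $F_m\ge-\sqrt m$, we get $u_m\sim\phi_m$. So the bound has exponent $\alpha$.

Let $j_0$ minimize $\sqrt m\,a_j+\sqrt j$. Elementary calculus and Theorem 3 give

$$\sqrt m\,a_{j_0}\sim\frac{\sqrt{j_0}}{2\gamma},\qquad a_{j_0}\sim(1-2\alpha)L^{-2\alpha}v_m\sim L^{-2\alpha}r_m.\tag{23}$$

**The minimum of true risks.** Fix $\epsilon>0$. The function $\sqrt x-1-(1-x^{-\gamma})/(2\gamma)$ vanishes at 1 and increases strictly for $x>1$. Hence, uniformly over $j\ge(1+\epsilon)j_0$ and for large $m$,

$$\sqrt j-\sqrt{j_0}-\frac{\sqrt m\,(a_{j_0}-a_j)}{1-4a_{j_0}^2}\ge c_\epsilon\sqrt{j_0},$$

where $c_\epsilon>0$. Note that $j_0$ grows like a power of $m$. By (21) and (22), every empirical risk $y$ in such a family $j$ of $S_k$ satisfies

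$$\sqrt m\,d(y,q_{j_0})\le\sqrt k-\sqrt{j_0}-\tfrac12c_\epsilon\sqrt{j_0}.$$

For large $m$ this implies

$$m\,\mathrm{kl}(y\|q_{j_0})\le\ln N_{j_0k}-3\ln(m+1).\tag{24}$$

A function in family $j_0$ has a prescribed empirical risk $y\in\{0,1/m,\dots,1\}$ with probability at least $e^{-m\,\mathrm{kl}(y\|q_{j_0})}/(m+1)$. By independence, that family misses a given value satisfying (24) with probability at most $e^{-(m+1)^2}$. With probability tending to 1 it contains all such values, for all $j_0\le k\le m$.

On these events, no $\omega_{k,m}$ lies in a family $j\ge(1+\epsilon)j_0$. Consequently,

$$\mathbb E\min_{k\le m}\mathcal E(\omega_{k,m})\ge(1-o(1))(1+\epsilon)^{-\gamma}a_{j_0}.$$

Using (23) and letting $\epsilon\to0$, we see that the lower limit of the ratio in (16) is at least $L^{-2\alpha}$. ■
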